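# Multi-Server Coded Caching: The Gain of Linear Schemes with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shariatpanahi, Motahari and Khalaj showed that $L$ servers, with user caches holding $t$ copies of the library in total, give a coded caching gain of $L(t+1)$ in flexible networks and $L+t$ in static linear networks, provided there are enough users. We determine how far linear schemes of any block length can improve the second gain when there are at least $4^L$ users and at least as many files.

Let $J$ be the least positive integer with $\binom{L+J-1}{J}>t$. For every transfer matrix over every finite field, linear schemes have gain at most $11(t+1)(L+J-1)/J$. For a random matrix with nonzero rows, we attain this bound within an absolute constant with high probability, even over the binary field. In particular, the caching and multiplexing gains multiply whenever $t$ is polynomial in $L$.

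For uncoded placement and a matrix in general position, we also find the constant. If $t=\lfloor L^\alpha\rfloor$ for a fixed non-integer $\alpha>0$ and the characteristic exceeds $\lceil\alpha\rceil$, the optimal linear gain is $(1+o(1))Lt/\lceil\alpha\rceil$ as $L\to\infty$.

## I. Introduction

Caches at the users allow one transmission to serve several different requests. Maddah-Ali and Niesen [2] proved that if $K$ users each store $M$ out of $N$ files, a single server can serve $t+1$ users at a time, where $t=KM/N$.

Shariatpanahi, Motahari and Khalaj [1] studied how this gain combines with that of $L$ servers. In their *flexible* networks, users can be reassigned to servers in every slot, and $L(t+1)$ users are served at a time. In their *linear* networks, random network coding produces one fixed transfer matrix over $\mathbb F_q$, and their scheme serves $L+t$ users. Their cut-set bound does not decide whether this difference is necessary.

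Later work showed that $L+t$ is optimal for one-shot linear delivery with uncoded placement, first within a factor of two [3] and then exactly [4]. On the other hand, interference alignment gives a multiplicative gain in time-varying Gaussian networks [5]. On constant channels, alignment has been obtained from rational dimensions of the real numbers [6], [7] or from subfields of $\mathbb F_q$ [8]. These methods use several independent dimensions of the channel coefficients, and a shortage of such diversity is known to limit linear alignment in interference channels [9]. A static binary network offers none of it.

In this paper, we keep the static network of [1] and its $\mathbb F_q$-linear operations, and allow arbitrary coding across slots. With many users, the optimal gain turns out to be neither additive nor always multiplicative. The caching gain $t+1$ is multiplied by a factor of order $(L+J-1)/J$, where $J$ is the least positive degree in which there are more than $t$ monomials in $L$ variables. A random matrix achieves this order when $K\ge 4^L$, and no designed matrix does better with linear schemes. To our knowledge, the best published gain for this finite-field model has order $L+t$, and the published converses for general linear schemes allow order $L(t+1)$.

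The scheme regards messages as polynomials. When the servers send partial derivatives, the network hands each user the derivative along its own channel vector. Decoding from derivatives along lines is familiar from private information retrieval [10] and multiplicity codes [11], and for quadratic forms this step is the product-matrix encoding of [12]. The converse tensors a scheme with powers of the channel vectors. It then uses the cut-set argument of [1], [2] and a weak form of Macaulay's inequality [13]. For uncoded placement we adapt the acyclic averaging argument of [14].

We use the following notation. We write $[K]=\{1,\dots,K\}$, and $\mathrm e$ is Euler's number. A *form* is a homogeneous polynomial. We set

$$
r_j=\binom{L+j-1}{j},\qquad \rho_j=\frac{r_{j-1}}{r_j}=\frac{j}{L+j-1}.
$$

Thus $r_j$ counts the monomials of degree $j$ in $L$ variables, and $\rho_j$ increases with $j$. The vector $\nu_j(\mathbf h)\in\mathbb F_q^{r_j}$ lists the values of these monomials at $\mathbf h$.

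Section II fixes the model and Section III states the results. Section IV constructs the scheme, Section V evaluates it, and Section VI concludes. The converses are proved in the appendices.

## II. Model and Assumptions

We use the linear networks of [1], over any finite field $\mathbb F_q$ of characteristic $p$. The case considered in [1] is $q=2^m$.

There are $L\ge2$ servers and $K\ge2$ users. Every server holds $N\ge K$ files of $f$ symbols each. Each user caches at most $Mf$ symbols before the requests are known, where $t=KM/N\in\{0,\dots,K-1\}$. After the requests, the servers send a block $\mathbf X\in\mathbb F_q^{L\times T_C}$, and user $k$ receives row $k$ of $\mathbf H\mathbf X$. The matrix $\mathbf H\in\mathbb F_q^{K\times L}$ is fixed and known to everyone. Its rows $\mathbf h_1,\dots,\mathbf h_K$ are nonzero, since a zero row would disconnect a user.

A scheme is *linear* if the cache contents and, for each demand vector, the block $\mathbf X$ are $\mathbb F_q$-linear functions of the files. Every user must recover its requested file for every demand vector. Let $D$ be the infimum of $T_C/f$ over all linear schemes and all file sizes. The *gain* is

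$$
G=\frac{K-t}{D}.
$$

We write $G_{\rm u}\le G$ for the same quantity when placement is uncoded, that is, when caches store plain file symbols. In these terms, [1, Theorem 4] gives $G_{\rm u}\ge\min(K,L+t)$ for a random matrix over a large field. Flexible networks achieve $L(t+1)$ when $t\ge1$ and $K\ge L(t+1)$ [1, Theorem 2].

Call a set of users *$d$-independent* if their vectors $\nu_d(\mathbf h_k)$ are linearly independent. Let $\chi_d$ be the least number of $d$-independent sets that partition $[K]$. We consider two kinds of matrices.

- **Random matrices.** The rows are independent and uniform over the nonzero vectors. This is the distribution of [1], conditioned on every user being connected. We assume nothing about $q$.
- **Matrices in general position.** For every $d\le L$, every set of at most $r_d$ users is $d$-independent. These conditions follow from the nonvanishing of finitely many nonzero polynomials in the entries. Hence a random matrix meets them with probability tending to one as $q\to\infty$, which is the regime of [1].

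We use one external result, the partition theorem of Edmonds [15]: *a finite family of vectors can be partitioned into $s$ linearly independent sets if and only if $|S|\le s\operatorname{rank}(S)$ for every subfamily $S$.*

## III. Main Results: Review and Discussion

We begin with a scheme that works for every transfer matrix. For $j,d\ge1$, define

$$
\beta_{j,d}=\frac{\chi_d\,r_{d+j}}{K\,r_j},\qquad
\kappa_j=\begin{cases}1,&p>j,\\ 6,&p\le j.\end{cases}
$$

**Theorem 1.** *For every $\mathbf H$ we have $G_{\rm u}\ge t+1$. Moreover, for all $j,d\ge1$,*

$$
\frac1{G_{\rm u}}\le \frac{\kappa_j\rho_j}{t+1}+\min\left\{\beta_{j,d},\ 6\rho_{j+1}\beta_{j,d}+\beta_{j+1,d}\right\}.\tag{1}
$$

*Proof.* See Section IV.

The first term in (1) corresponds to the single-server gain $t+1$, multiplied by $1/(\kappa_j\rho_j)$. It favors small $j$, whereas the second term is small only when $j$ is large enough. The next theorem shows that this tension is unavoidable. Put

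$$
J=\min\{j\ge1:r_j>t\},\qquad g=\frac1{\rho_J}=\frac{L+J-1}{J}.
$$

**Theorem 2.** *For every $\mathbf H$ and all integers $j,s\ge1$ with $s\,r_{j-1}\le K$, linear schemes, with coded placement allowed, satisfy*

$$
D\ge\rho_j\,s\left(1-\frac{M}{\lfloor N/s\rfloor}\right).\tag{2}
$$

*Consequently, $G\le 11(t+1)g$.*

*Proof.* See Appendix A.

For $j=1$, the bound (2) follows from the cut-set bound [1, Lemma 1]. Larger $j$ improves its factor $1/L$ to $j/(L+j-1)$. With enough users, the two theorems meet.

**Theorem 3.** *Let $\mathbf H$ be random over any finite field. Each of the following statements holds with probability at least $1-K^{-4}$.*

*(a) If $K\ge4^L$, then*

$$
\frac{(t+1)g}{4000}\le G_{\rm u}\le G\le 11(t+1)g .
$$

*(b) If $K\ge L^d\log_2K$ for a given integer $d\ge1$, then*

$$
G_{\rm u}\ge\frac{\big(L(t+1)\big)^{1-1/d}}{38\,d}.
$$

*Proof.* See Section V. The constants have not been optimized.

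Suppose that $t\le L^c$ for a fixed $c$. Then $J$ is bounded, and part (a) gives a gain of order $L(t+1)$, as in flexible networks. This order is optimal even among nonlinear schemes, because [1, Lemma 1] applies to all schemes. Part (b) shows that polynomially many users suffice to bring the exponent of $L(t+1)$ arbitrarily close to one.

For larger caches, the two classes of networks separate. Since $r_j\le L^j$, we have $J>\log_Lt$, so for $t\ge2$,

$$
\frac{G}{L(t+1)}\le 11\left(\frac1L+\frac1{\log_Lt}\right).
$$

When $L$ and $\log_Lt$ both grow and $K\ge L(t+1)$, linear schemes on *every* static linear network therefore lose an unbounded factor against flexible networks.

Under further assumptions, the constant can be found exactly.

**Theorem 4.** *Let $\mathbf H$ be in general position and $K\ge4^L$. If $1\le j\le L$ and $t+1\ge2r_{j-1}$, then*

$$
\frac{\rho_j}{t+1}\le\frac1{G_{\rm u}}\le\frac{\kappa_j\rho_j}{t+1}+\frac{2^{j+4}}{r_{j+1}}.\tag{3}
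$$

*In particular, fix a non-integer $\alpha>0$, let $t=\lfloor L^\alpha\rfloor$, and suppose $p>\lceil\alpha\rceil$. Then, as $L\to\infty$,*

$$
G_{\rm u}=(1+o(1))\,\frac{Lt}{\lceil\alpha\rceil}.
$$

*Proof.* See Section V and Appendix B.

**Example 1.** Under the assumptions of Theorem 4, the leading terms are as follows.

| $t$ | Linear network, scheme of [1] | Linear network, optimal $G_{\rm u}$ | Flexible network [1] |
|---|---|---|---|
| $L^{1/2}$ | $L$ | $L^{3/2}$ | $L^{3/2}$ |
| $L^{3/2}$ | $L^{3/2}$ | $L^{5/2}/2$ | $L^{5/2}$ |
| $L^{5/2}$ | $L^{5/2}$ | $L^{7/2}/3$ | $L^{7/2}$ |

The first row holds in every characteristic. In characteristic two, (3) determines the other two rows within a factor of $6+o(1)$.

**Remark 1.** Theorems 1, 2 and 4 also hold over $\mathbb C$, with $\kappa_j=1$. The only change is that the broadcast in Lemma 1 uses a vector orthogonal to no $\mathbf h_k$. They therefore apply to linear beamforming with symbol extension over a constant $L$-antenna channel.

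## IV. Achievable Scheme: Details

For a form $P$ and a vector $\mathbf h$, define the directional Hasse derivatives by

$$
P(\mathbf z+u\mathbf h)=\sum_{i\ge0}u^i\,\partial_{\mathbf h}^{(i)}P(\mathbf z).
$$

If $P$ has degree $j$, then $\partial_{\mathbf h}^{(i)}P$ has degree $j-i$ in $\mathbf z$ and degree $i$ in $\mathbf h$. It equals $P(\mathbf h)$ for $i=j$ and vanishes for $i>j$. The definition gives

$$
\partial_{\mathbf h}^{(i)}\partial_{\mathbf h}^{(i')}=\binom{i+i'}{i}\partial_{\mathbf h}^{(i+i')}.\tag{4}
$$

In particular, the first derivative determines all derivatives of orders $1,\dots,p-1$.

Let $\boldsymbol\Psi$ be a matrix of forms of degree $d$, and let $\mathbf P$ be a vector of forms. Taking the coefficient of $u^d$ in $\boldsymbol\Psi(\mathbf z+u\mathbf h)\mathbf P(\mathbf z+u\mathbf h)$ gives

$$
\boldsymbol\Psi(\mathbf h)\,\mathbf P=\partial_{\mathbf h}^{(d)}(\boldsymbol\Psi\mathbf P)-\sum_{i=1}^d\big(\partial_{\mathbf h}^{(d-i)}\boldsymbol\Psi\big)\big(\partial_{\mathbf h}^{(i)}\mathbf P\big).\tag{5}
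$$

The product $\boldsymbol\Psi\mathbf P$ is the same for all users. Yet each user who knows its own derivatives of $\mathbf P$ extracts a different combination $\boldsymbol\Psi(\mathbf h)\mathbf P$ from it. The following example shows the effect.

**Example 2** ($q$ odd, $t=L-1$, $K=r_L$, general position). In the scheme of [2], each user needs $b=\binom{K-1}{t}$ of the $Kb/L$ multicast messages. Let each message have $r_2$ symbols, read as a quadratic form, and collect these forms in $\mathbf P$. Let the matrix $\boldsymbol\Phi_k$ select the messages of user $k$.

First, server $l$ sends the coefficients of $\partial\mathbf P/\partial z_l$. This takes $L$ slots per message, so $Kb$ slots in all. User $k$ receives $\partial^{(1)}_{\mathbf h_k}\mathbf P$ and computes $\partial^{(2)}_{\mathbf h_k}\mathbf P$.

Next, interpolate a matrix $\boldsymbol\Psi$ of degree $L$ with $\boldsymbol\Psi(\mathbf h_k)=\boldsymbol\Phi_k$ for all $k$, and broadcast $\boldsymbol\Psi\mathbf P$. This takes $br_{L+2}\le4Kb$ slots, and every user decodes by (5).

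The users obtain $Kbr_2$ desired symbols in at most $5Kb$ slots. The gain is thus at least $L(L+1)/10$, compared with $L+t=2L-1$.

In small characteristic, the first derivative no longer determines the others, so the general scheme needs more care.

An *$(a,b)$-task* consists of matrices $\boldsymbol\Phi_k\in\mathbb F_q^{b\times a}$, $k\in[K]$. The servers know a data vector $\mathbf w\in\mathbb F_q^a$, and user $k$ must obtain the output $\boldsymbol\Phi_k\mathbf w$ without using its cache. The *ratio* of the task is $b/a$. The task has *degree $i$* if $\boldsymbol\Phi_k=\boldsymbol\Phi(\mathbf h_k)$ for one matrix $\boldsymbol\Phi$ of forms of degree $i$. It has *cost at most $c$* if, for some $n\ge1$, a linear scheme completes $n$ instances with arbitrary data in at most $nc$ slots. When tasks are combined, we take a common multiple of their numbers of instances, so costs add.

**Lemma 1.** *Every $(a,b)$-task has cost at most $a$. If it has degree one, it has cost at most $b$.*

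*Proof.* Let $\xi_1,\dots,\xi_L$ be a basis of $\mathbb F_{q^L}$ over $\mathbb F_q$, and regard $L$ data symbols as an element $w\in\mathbb F_{q^L}$. Server $l$ sends the $L$ coordinates of $\xi_lw$. User $k$ receives $(\sum_lh_{k,l}\xi_l)w$, in which the multiplier is nonzero. Thus the data can be broadcast at one symbol per slot.

If $\boldsymbol\Phi(\mathbf h)=\sum_lh_l\mathbf A_l$, server $l$ sends $\mathbf A_l\mathbf w$, which takes $b$ slots. ∎

**Lemma 2.** *Consider a task of degree $pi$ and ratio $\mu$, where $i\ge1$, and let $\theta\in(0,1)$ be rational. There is a task of degree $i$ and ratio at most $\theta+\mu\theta^{1-p}$ whose data consist of several instances of the original data, and whose output linearly determines each user's original outputs for those instances.*

*Proof.* Choose integers $\ell\ge1$ and $n\ge r_i$ with $\ell/(n+\ell-1)=\theta$. Let $\sigma_\ell=\binom{n+\ell-1}{\ell}$. Then $\sigma_{\ell-1}=\theta\sigma_\ell$. The ratios $\sigma_{\ell+1}/\sigma_\ell$ decrease with $\ell$, so $\sigma_{\ell+p-1}\le\theta^{1-p}\sigma_\ell$. Arrange $\sigma_\ell$ instances of the data as a vector $\mathbf P$ of $a$ forms of degree $\ell$ in $n$ variables.

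For a user with channel $\mathbf h$, let $\mathbf v$ be $\nu_i(\mathbf h)$ padded with zeros to length $n$. Every monomial of degree $pi$ in $\mathbf h$ is a product of $p$ entries of $\mathbf v$. Hence

$$
\boldsymbol\Phi(\mathbf h)=\sum_{l=1}^nv_l\boldsymbol\Psi_l(\mathbf v)
$$

for fixed matrices $\boldsymbol\Psi_l$ of forms of degree $p-1$. Put $\boldsymbol\Psi(\mathbf z)=\sum_lv_l\boldsymbol\Psi_l(\mathbf z)$.

In the new task, the user obtains $\partial^{(1)}_{\mathbf v}\mathbf P$ and $\boldsymbol\Psi\mathbf P$. Both are linear in $\mathbf v$, so this task has degree $i$. Its ratio is

$$
\frac{a\sigma_{\ell-1}+b\sigma_{\ell+p-1}}{a\sigma_\ell}\le\theta+\mu\theta^{1-p}.
$$

By (4), the user computes the derivatives of $\mathbf P$ along $\mathbf v$ of orders $1,\dots,p-1$. Identity (5), with direction $\mathbf v$ and $d=p-1$, then gives $\boldsymbol\Psi(\mathbf v)\mathbf P=\boldsymbol\Phi(\mathbf h)\mathbf P$. ∎

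**Lemma 3.** *Let the data be a form $P$ of degree $j$ in $L$ variables. Delivering $\partial^{(1)}_{\mathbf h_k}P,\dots,\partial^{(j)}_{\mathbf h_k}P$ to every user $k$ has cost at most $\kappa_jr_{j-1}$.*

*Proof.* If $p>j$, the first derivative suffices. It is a task of degree one with $r_{j-1}$ output symbols, so Lemma 1 applies. If $p\le j$ and $\rho_j\ge1/2$, broadcast $P$ at cost $r_j\le2r_{j-1}$.

Now let $p\le j$ and $\rho=\rho_j<1/2$. If $i'$ is the largest power of $p$ dividing $i$, then $\binom{i}{i'}\not\equiv0\pmod p$. By (4), it therefore suffices to deliver the orders $1,p,p^2,\dots$ that are at most $j$. Delivering order $i$ alone is a task of degree $i$, with ratio

$$
r_{j-i}/r_j=\rho_j\rho_{j-1}\cdots\rho_{j-i+1}\le\rho^i.
$$

We claim that for every power $i\le j$ of $p$, some task of degree $i$ and ratio at most $6\rho^i$, on several instances of $P$, yields the orders $i,pi,p^2i,\dots$ for all those instances. This is clear for the largest such power.

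Suppose it holds for $pi$. Lemma 2 with $\theta=2\rho^i$ replaces that task by one of degree $i$ and ratio at most

$$
2\rho^i+6\rho^{pi}(2\rho^i)^{1-p}\le5\rho^i .
$$

Append the order-$i$ derivative of every instance of $P$ to its output. The degree is still $i$, and the ratio is at most $6\rho^i$. This proves the claim.

For $i=1$, Lemma 1 now gives a cost of at most $6\rho r_j=6r_{j-1}$ per instance. ∎

We can now prove Theorem 1.

**Cache Placement Strategy:** We use the placement of [2]. Split each file into $\binom Kt$ equal parts indexed by the $t$-subsets of $[K]$. Each user stores the parts whose index contains it.

**Content Delivery Strategy:** For each $(t+1)$-set $S$, form the message of [2]. This is the sum, over $k\in S$, of part $S\setminus\{k\}$ of the file requested by user $k$. A user decodes its file from its cache and the messages whose set contains it. With one symbol per part, delivering these messages is an $(a,b)$-task with

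$$
a=\binom K{t+1},\qquad b=\binom{K-1}t,\qquad Kb=(t+1)a=(K-t)\binom Kt.\tag{6}
$$

We handle an arbitrary $(a,b)$-task as follows.

1. Arrange $r_j$ instances as a vector $\mathbf P$ of $a$ forms of degree $j$ in $L$ variables.
2. Use Lemma 3 to give each user $k$ all positive-order derivatives of $\mathbf P$ along $\mathbf h_k$.
3. Partition the users into $\chi_d$ sets that are $d$-independent. For each set $I$, choose a matrix $\boldsymbol\Psi_I$ of forms of degree $d$ with $\boldsymbol\Psi_I(\mathbf h_k)=\boldsymbol\Phi_k$ for all $k\in I$. Put $\mathbf Q_I=\boldsymbol\Psi_I\mathbf P$.
4. Deliver $\partial^{(d)}_{\mathbf h_k}\mathbf Q_I$ to each user $k\in I$.

**Correctness Proof:** The matrices in step 3 exist because the vectors $\nu_d(\mathbf h_k)$, $k\in I$, are independent. After steps 2 and 4, user $k$ knows the right side of (5) for $\boldsymbol\Psi=\boldsymbol\Psi_I$ and $\mathbf h=\mathbf h_k$. It therefore recovers $\boldsymbol\Phi_k\mathbf P$, which contains its outputs for all $r_j$ instances.

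**Coding Delay:** Step 2 costs at most $\kappa_jr_{j-1}a$. Step 4 is itself a task. Its data are the $\chi_dbr_{d+j}=Kbr_j\beta_{j,d}$ coefficients of the vectors $\mathbf Q_I$, and each user has $br_j$ output symbols. Broadcasting those data and dividing by $r_j$ shows that every $(a,b)$-task has cost at most

$$
\kappa_j\rho_ja+Kb\,\beta_{j,d}.\tag{7}
$$

Alternatively, apply (7), with $j+1$ in place of $j$, to the task in step 4. The original task then has cost at most

$$
\kappa_j\rho_ja+Kb\,(6\rho_{j+1}\beta_{j,d}+\beta_{j+1,d}).\tag{8}
$$

By (6), a cost of $c$ implies $1/G_{\rm u}\le c/(Kb)$. Thus (7) and (8) give (1), and the broadcast cost $a$ gives $G_{\rm u}\ge t+1$. ∎

## V. Random and General-Position Networks: Details

To evaluate (1), we need to bound $\chi_d$. The next lemma does so without any condition on the field size.

**Lemma 4.** *Let $\mathbf H$ be random, let $1\le d\le L$, and put $n=\binom Ld$. If $K\ge n\log_2K$, then $\chi_d\le8K/n$ with probability at least $1-K^{-4}$.*

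*Proof.* The $n$ zero-one vectors of weight $d$ have independent images under $\nu_d$, because evaluating the square-free monomials on them gives an identity matrix. Apply a uniformly random invertible linear map to these vectors. Their images under $\nu_d$ remain independent, and each vector becomes uniform over the nonzero vectors.

A fixed subspace $\Sigma$ of dimension at most $i$ contains at most $i$ of these images. Hence a uniform nonzero $\mathbf h$ satisfies

$$
\Pr[\nu_d(\mathbf h)\in\Sigma]\le i/n .
$$

Put $y=\lceil6K/n\rceil\ge6\log_2K$. If $\chi_d>y+1$, the partition theorem gives, for some $i\ge1$, a set of $i$ vectors $\nu_d(\mathbf h_k)$ whose span contains those of $yi$ other users. The probability of this event is at most

$$
\sum_{i\ge1}K^i\binom K{yi}\left(\frac in\right)^{yi}
\le\sum_{i\ge1}\left[K\left(\frac{\mathrm eK}{yn}\right)^y\right]^i
\le\sum_{i\ge1}K^{-5i}\le K^{-4}.
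$$

Finally, $y+1\le6K/n+2\le8K/n$. ∎

On the event of Lemma 4,

$$
\beta_{j,d}\le\frac{8\,r_{d+j}}{\binom Ld r_j}=\frac8{\binom{j+d}{j}}\prod_{i=0}^{d-1}\frac{L+j+i}{L-i}.\tag{9}
$$

**Proof of Theorem 3(a).** The upper bound is Theorem 2. If $g\le4000$, the lower bound follows from $G_{\rm u}\ge t+1$.

Suppose $g>4000$, and set

$$
j=20J,\qquad d=\left\lfloor\tfrac12\sqrt{Lj}\right\rfloor .
$$

Since $L>J(g-1)$, we have $j\le L/4$ and $1\le d\le L/4$. Lemma 4 applies because $K/\log_2K\ge4^L/(2L)\ge2^L$.

Factor $i$ of the product in (9) is at most $1+2(j+2i)/L$. The product is therefore at most $\exp(2d(j+d)/L)\le\mathrm e^j$. Also,

$$
\binom{j+d}{j}\ge\left(\frac{j+d}{j}\right)^j\ge\left(\frac{L}{4j}\right)^{j/2}.
$$

Using $g>4000$, we obtain

$$
\beta_{j,d}\le8\left(\frac{4\mathrm e^2j}{L}\right)^{j/2}\le8\left(\frac{600}{g}\right)^{10J}\le\frac{8}{(\mathrm eg^2)^J}.
$$

On the other hand, $t+1\le r_J\le(\mathrm eg)^J$, so $(t+1)g\le(\mathrm eg^2)^J$. Since $\rho_j\le20/g$, Theorem 1 gives

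$$
\frac1{G_{\rm u}}\le\frac{120}{(t+1)g}+\frac8{(t+1)g},
$$

which is stronger than required. ∎

**Proof of Theorem 3(b).** Put $A=L(t+1)$ and $j=\lceil4dA^{1/d}\rceil\le5dA^{1/d}$. If $j>L/2$, then $G_{\rm u}\ge t+1>A/(2j)$, which suffices.

Otherwise $d\le j\le L/2$, and Lemma 4 applies. Every factor of the product in (9) is at most $4$, and $\binom{j+d}{d}\ge(j/d)^d$. Hence $\beta_{j,d}\le8(4d/j)^d\le8/A$. Since $\rho_j\le j/L$, Theorem 1 gives

$$
\frac1{G_{\rm u}}\le\frac{6j+8}{A}\le38\,d\,A^{1/d-1}.\qquad∎
$$

**Proof of Theorem 4.** The left inequality in (3) is proved in Appendix B. For the right inequality, take $d=L$. General position and $K\ge4^L\ge r_L$ give $\chi_L=\lceil K/r_L\rceil\le2K/r_L$. Since $r_{i+1}\le2r_i$ for $i\ge L$, we have $\beta_{i,L}\le2^{i+1}/r_i$ for every $i\ge1$. Thus

$$
6\rho_{j+1}\beta_{j,L}+\beta_{j+1,L}\le\frac{6\cdot2^{j+1}+2^{j+2}}{r_{j+1}}=\frac{2^{j+4}}{r_{j+1}},
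$$

and Theorem 1 applies.

For the asymptotic statement, take $j=\lceil\alpha\rceil$, so that $\kappa_j=1$. Because $j-1<\alpha<j$, we have $r_{j-1}=o(t)$ and $(t+1)/\rho_j=o(r_{j+1})$. Hence (3) applies for large $L$, and both of its bounds are $(1+o(1))j/(Lt)$. ∎

## VI. Conclusions

With at least $4^L$ users, the best gain of linear schemes in a random static linear network is, with high probability, $\Theta\big((t+1)(L+J-1)/J\big)$ over every finite field. No choice of transfer matrix improves this order. The additive gain of [1] can thus be raised to a multiplicative one when $t$ is polynomial in $L$. For superpolynomial $t$, flexible networks keep an unbounded advantage over all such schemes as $L$ grows.

We have not determined the optimal order for all smaller $K$, or the exact constant of Theorem 4 when $p\le\lceil\alpha\rceil$. Our converses do not cover schemes that are nonlinear over $\mathbb F_q$.

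## References

[1] S. P. Shariatpanahi, S. A. Motahari, and B. H. Khalaj, "Multi-server coded caching," *IEEE Trans. Inf. Theory*, 2016. arXiv:1503.00265.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, "Fundamental limits of cache-aided interference management," *IEEE Trans. Inf. Theory*, 2017.

[4] E. Lampiris, A. Bazco-Nogueras, and P. Elia, "Resolving the feedback bottleneck of multi-antenna coded caching," arXiv:1811.03935.

[5] J. Hachem, U. Niesen, and S. Diggavi, "Degrees of freedom of cache-aided wireless interference networks," arXiv:1606.03175.

[6] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177.

[7] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006.

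[8] S. R. Krishnamurthy and S. A. Jafar, "On the capacity of the finite field counterparts of wireless interference networks," *IEEE Trans. Inf. Theory*, 2014.

[9] C. T. Li and A. Özgür, "Channel diversity needed for vector space interference alignment," *IEEE Trans. Inf. Theory*, 2016.

[10] D. Woodruff and S. Yekhanin, "A geometric approach to information-theoretic private information retrieval," *SIAM J. Comput.*, 2007.

[11] S. Kopparty, S. Saraf, and S. Yekhanin, "High-rate codes with sublinear-time decoding," *J. ACM*, 2014.

[12] K. V. Rashmi, N. B. Shah, and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, 2011.

[13] F. S. Macaulay, "Some properties of enumeration in the theory of modular systems," *Proc. London Math. Soc.*, 1927.

[14] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

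[15] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards B*, 1965.

## Appendix A: Converse Proof

Let $\Omega=\Omega_1\oplus\dots\oplus\Omega_N$ be the space of linear functionals of the library, where $\Omega_n$ is spanned by the $f$ symbols of file $n$. The cache of user $k$ spans a subspace $Z_k\subseteq\Omega$ of dimension at most $Mf$. For a given demand vector, its received symbols span a subspace $Y_k$. If it requests file $n$, decodability means

$$
\Omega_n\subseteq Z_k+Y_k.\tag{10}
$$

Put $\mathbf c_k=\nu_{j-1}(\mathbf h_k)$, which is nonzero. For $U\subseteq[K]$, let $a_i(U)$ be the rank of the vectors $\nu_i(\mathbf h_k)$, $k\in U$.

**Lemma 5.** *For every $U\subseteq[K]$ and every demand vector,*

$$
\dim\sum_{k\in U}Y_k\otimes\mathbf c_k\le T_C\,a_j(U)\le\frac{T_C\,a_{j-1}(U)}{\rho_j}.
$$

*Proof.* Fix a slot, and let $x_l\in\Omega$ be the symbol sent by server $l$. The linear map defined by $\mathbf h\otimes\mathbf c\mapsto(\sum_lh_lx_l)\otimes\mathbf c$ sends $\mathbf h_k\otimes\mathbf c_k$ to the received symbol of user $k$, tensored with $\mathbf c_k$. The entries of $\mathbf h_k\otimes\mathbf c_k$ are those of $\nu_j(\mathbf h_k)$, with repetitions. Each slot therefore contributes at most $a_j(U)$ dimensions, which proves the first inequality.

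For the second, order the monomials of each degree lexicographically. Call a monomial *standard* if, as a function on $\{\mathbf h_k:k\in U\}$, it is not a linear combination of smaller monomials of the same degree. There are $a_i(U)$ standard monomials of degree $i$. Multiplication by a variable preserves the order, so every divisor of a standard monomial is standard.

Give the pair $(\mathbf z^{\gamma},z_l\mathbf z^{\gamma})$ the weight $\gamma_l+1$, where $\mathbf z^\gamma$ has degree $j-1$. The pairs containing a fixed monomial of degree $j$ have total weight $j$. Those containing a fixed monomial of degree $j-1$ have total weight $L+j-1$. Summing over the pairs whose second member is standard gives

$$
j\,a_j(U)\le(L+j-1)\,a_{j-1}(U).\qquad∎
$$

**Proof of (2).** Choose an inclusion-minimal nonempty set $U$ with $|U|\ge s\,a_{j-1}(U)$. Such a set exists because $K\ge sr_{j-1}$. Write $a=a_{j-1}(U)\ge1$.

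By minimality, $|U|=sa$, and every $S\subseteq U$ satisfies $|S|\le s\,a_{j-1}(S)$. The partition theorem splits $U$ into sets $I_1,\dots,I_s$ with independent vectors $\mathbf c_k$. Since $|U|=sa$, each of them gives a basis of $B=\operatorname{span}\{\mathbf c_k:k\in U\}$.

Let $R=\lfloor N/s\rfloor$. For each $u\in[R]$, choose a demand vector in which all users of $I_i$ request file $(u-1)s+i$. Let $Y_k^{u}$ be the corresponding received spaces. Tensor (10) with $\mathbf c_k$, and sum over $k\in U$ and $u\in[R]$. Because each $I_i$ spans $B$,

$$
\bigoplus_{n=1}^{Rs}\Omega_n\otimes B\ \subseteq\ \sum_{k\in U}Z_k\otimes\mathbf c_k+\sum_{u=1}^R\sum_{k\in U}Y_k^{u}\otimes\mathbf c_k .
$$

Taking dimensions and applying Lemma 5 gives

$$
Rsfa\le saMf+\frac{R\,T_C\,a}{\rho_j},
$$

which rearranges to (2). ∎

**Proof of the bound on $G$.** Take $j=J$. If $t=0$, then $J=1$, and $s=K$ gives $G\le L=g$. Now let $t\ge1$, so that $r_{J-1}\le t$.

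If $K<4t$, take $s=1$. Then $D\ge\rho_J(K-t)/K$, so $G\le Kg<4tg$.

If $K\ge4t$, take $s=\lfloor K/(4t)\rfloor$. Then $x=st/K$ lies in $(1/8,1/4]$. Using $\lfloor N/s\rfloor\ge N/(2s)$, we get

$$
D\ge\rho_J\frac Kt\,x(1-2x)\ge\frac3{32}\,\rho_J\frac Kt .
$$

Hence $G\le\frac{32}{3}tg$. In every case, $G\le11(t+1)g$. ∎

## Appendix B: Converse Proof for Uncoded Placement

We prove the left inequality in (3), keeping the notation of Appendix A. Put $b=r_{j-1}$. By general position, any $b$ of the vectors $\mathbf c_k$ are independent.

Fix distinct demands and an ordering of the users. By Lemma 5, the space $\mathcal X=\sum_kY_k\otimes\mathbf c_k$ has dimension at most $r_jT_C$.

Call a symbol $\omega$ of the file requested by user $k$ *good* if $k$ does not cache it and at most $b-1$ earlier users do. For each good $\omega$, choose a linear functional $\lambda_\omega$ on $\mathbb F_q^b$ with $\lambda_\omega(\mathbf c_k)=1$ and $\lambda_\omega(\mathbf c_i)=0$ for every earlier user $i$ that caches $\omega$. Define a linear map $\pi:\Omega\otimes\mathbb F_q^b\to\Omega$ on library symbols by

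$$
\pi(\omega\otimes\mathbf c)=\begin{cases}\lambda_\omega(\mathbf c)\,\omega,&\omega\text{ good},\\0,&\text{otherwise}.\end{cases}
$$

We show by induction along the ordering that $\pi(\mathcal X)$ contains every good symbol. Let $\omega$ be a good symbol of user $k$. By (10),

$$
\omega=\pi(\omega\otimes\mathbf c_k)\in\pi(\mathcal X)+\pi(Z_k\otimes\mathbf c_k).
$$

Consider a good symbol $\omega'$ cached by $k$. It is not requested by $k$. If it is requested by a later user, then $\lambda_{\omega'}(\mathbf c_k)=0$. If it is requested by an earlier user, it lies in $\pi(\mathcal X)$ by induction. Thus $\pi(Z_k\otimes\mathbf c_k)\subseteq\pi(\mathcal X)$, which completes the induction. There are therefore at most $r_jT_C$ good symbols.

Now choose the distinct demands and the ordering uniformly and independently. Suppose that $x_\omega$ users cache the symbol $\omega$. Each of the other $K-x_\omega$ users requests its file with probability $1/N$. The number of caching users preceding such a user is uniform on $\{0,\dots,x_\omega\}$. Taking expectations gives

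$$
\frac{r_jT_C}{f}\ge\frac1{Nf}\sum_\omega\psi(x_\omega),\qquad
\psi(x)=\min\left\{K-x,\ \frac{b(K-x)}{x+1}\right\}.\tag{11}
$$

The function $b(K-x)/(x+1)$ is convex and decreasing on $[0,K]$, so it lies above its tangent at $t$,

$$
\ell(x)=b\left(\frac{K-t}{t+1}-\frac{(K+1)(x-t)}{(t+1)^2}\right).
$$

In particular, $\ell(K)\le0$. The assumption $t+1\ge2b$ also gives

$$
\ell(0)=b\,\frac{K(2t+1)-t^2}{(t+1)^2}\le\frac{2bK}{t+1}\le K.
$$

Thus $\ell(x)\le K-x$ on $[0,K]$, and so $\ell\le\psi$ there.

By the cache constraint, the average of $x_\omega$ over the $Nf$ symbols is at most $t$. Since $\ell$ is affine and decreasing, (11) yields

$$
\frac{T_C}{f}\ge\frac{\ell(t)}{r_j}=\rho_j\,\frac{K-t}{t+1}.
$$

This is the left inequality in (3). ∎
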